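# The Memory Cost of Asymmetric Tensor PCA on Both Sides of the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sample reads a multi-pass algorithm with $s$ bits of memory needs to recover a rank-one tensor of order $k$ and side $d$ in Gaussian noise. The known lower bound was tight neither for odd orders near the conjectured computational threshold $d^{k/2}$ nor in the hard phase below it. For large orders and weak individual samples, we determine the optimal exponent for every memory size between $d$ and $d^k$. In the hard phase, the optimal effective number of reads is $d^k/s^{1-1/k}$, attained by exhaustive search on a stored subtensor. For every $k\ge3$, also at constant signal strength, we determine the exponent for $s\le d^{(k+1)/2}$, and to within $1/(k+1)$ beyond. In particular, order three requires memory $d^{2-o(1)}$ at the threshold. All lower bounds are unconditional.

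## 1 Introduction

Tensor PCA, introduced by Richard & Montanari (2014), is a standard model for the gap between statistical and computational limits. In its asymmetric form, one observes

$$X_i=\lambda\,v_1\otimes\cdots\otimes v_k+W_i,\qquad i=1,\dots,N,\tag{1}$$

where the $v_j\in\mathbb R^d$ are unknown unit vectors and the noise entries are independent standard Gaussians. Recovery is possible once $N\lambda^2\gg d$. Known polynomial-time methods need $N\lambda^2$ of order $d^{k/2}$, and the range in between is called the *hard phase*.

Dudeja & Hsu (2024) approached this gap by restricting memory instead of time. For $\lambda\asymp1$, they showed that an algorithm with $T$ passes and $s$ bits needs $NT\lambda^2s\ge d^{k-o(1)}$. For even $k$, tensor unfolding matches this bound with $s\approx d^{k/2}$.

Their result leaves two questions unresolved. For odd $k$, unfolding uses memory $d^{(k+1)/2}$, a factor $\sqrt d$ above the bound: is this necessary? And how much memory does recovery cost in the hard phase? We answer the first question for every odd order. We answer the second exactly for large orders and weak samples, and approximately in the remaining cases.

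**Key contributions:**

1. We obtain the complete trade-off curve, including the hard phase, for $k\ge400$ and polynomially small $\lambda$ (Theorems 1 and 3).
2. For every $k\ge3$, including $\lambda\asymp1$, we obtain the curve up to memory $d^{(k+1)/2}$ and a nearly matching bound beyond it (Theorem 2).
3. We deduce that order three needs quadratic memory at the threshold, and that the memory exponent jumps there for every even order (Proposition 1).

**Related work on memory-bounded inference:** The closest result is that of Dudeja & Hsu (2024). Ding, Lin & Fang (2026) attain their bound with about $d^2$ memory for even $k\ge4$. Unfolding was analyzed by Richard & Montanari (2014) and Zheng & Tomioka (2015). Kacham & Woodruff (2023) bound the number of adaptive rounds of linear measurements needed for low-rank recovery. Garg et al. (2026) prove multi-pass bounds for sparse planted structures.

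Our proofs borrow several ideas. Discarding signals of large likelihood follows Raz (2017). Adding messages that regularize a transcript follows Girish et al. (2023), and our choice of messages uses the envelope view of strong data processing (Anantharam et al., 2013). We also use mixture martingales (de la Peña, Klass & Lai, 2004), a coordinatewise decomposition in the spirit of Marton (1996), and the stochastic domination formalism of Erdős, Knowles & Yau (2013).

## 2 Notation and Background

The order $k$ is fixed and $d\to\infty$. Euclidean norms of vectors and tensors are written $|\cdot|$. Operator and Frobenius norms of matrices are $\|\cdot\|$ and $\|\cdot\|_F$. We write $A\lesssim B$ for $A\le d^{o(1)}B$, uniformly over steps and transcripts. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$.

### 2.1 Tensors and Boolean Functions

Let $\Omega=\{\pm1\}^{k\times d}$, with uniform average $\mathbb E_u$. For $u=(u_1,\dots,u_k)\in\Omega$, put

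$$x=u_1\otimes\cdots\otimes u_k,\qquad \theta=d^{-k/2}x.$$

For $S\subset[k]\times[d]$, let $\chi_S$ be the product of the corresponding signs, and let $\hat f(S)=\mathbb E_uf\chi_S$. Bonami's inequality states that $\|f\|_q\le q^{j/2}\|f\|_2$ for $f$ of degree at most $j$ and $q\ge2$ (O'Donnell, 2014).

For a matrix $B$, let $\|B\|_{(s)}^2$ be the sum of its $s$ largest squared singular values. Then $\|B\|_{(s)}$ is a norm, bounded by $\min(\sqrt s\|B\|,\|B\|_F)$.

### 2.2 Information Inequalities

Let $\gamma$ be the standard Gaussian law, $D$ relative entropy and $I$ mutual information. We use the inequalities of Pinsker, Azuma and Doob, and two further facts.

**Entropy contraction:** $D(\nu*\gamma\|\gamma*\gamma)\le\frac12D(\nu\|\gamma)$ (Bakry, Gentil & Ledoux, 2014).

**Variational inequality:** $\mathbb E_\mu f\le D(\mu\|\nu)+\log\mathbb E_\nu e^f$. In particular, if $\mathbb Ee^{\langle\xi,Y\rangle}\le e^{a|\xi|^2/2}$ for all $\xi$, then $\mathbb E|\mathbb E[Y\mid M]|^2\le2aI(M;Y)$.

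## 3 Main Results

### 3.1 The Computational Model

Following Dudeja & Hsu (2024), an algorithm makes $T$ passes over $X_1,\dots,X_N$ and keeps a state in $\{0,1\}^s$. Each update is an arbitrary function of the time, the state and the current sample. The output is a function of the final state. We also allow a read-only random seed.

**Assumption 1 (Growth rates).** There are constants $\kappa\ge0$, $\alpha$ and $1<\sigma<k$ such that

$$\lambda\asymp d^{-\kappa},\qquad NT\lambda^2=d^{\alpha+o(1)},\qquad s=d^{\sigma+o(1)}.$$

An algorithm outputs unit vectors $\hat v_j$. It *succeeds* if $|\langle\hat v_j,v_j\rangle|\to1$ in probability, for all $j$ and all signals. It *fails* if all these alignments tend to zero in probability when $v_j=u_j/\sqrt d$ with $u$ uniform on $\Omega$.

### 3.2 The Trade-off Curve

Define

$$\alpha_{\rm sp}(\sigma)=k-\frac{\min(\sigma,\lfloor k/2\rfloor)+\min(\sigma,\lceil k/2\rceil)}2,$$

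$$\alpha_*(\sigma)=\min\Big\{\alpha_{\rm sp}(\sigma),\ k-\frac{k-1}k\sigma\Big\},\qquad \alpha_-(\sigma)=\min\Big\{\alpha_{\rm sp}(\sigma),\ k-\frac k{k+1}\sigma\Big\}.$$

**Theorem 1 (Exact lower bound).** Let $k\ge400$ and $\kappa\ge4k$. Under Assumption 1, every algorithm with $\alpha<\alpha_*(\sigma)$ fails.

**Theorem 2 (Lower bound for every order).** Let $k\ge3$ and $\kappa\ge0$. Under Assumption 1, every algorithm with $\alpha<\alpha_-(\sigma)$ fails.

**Remark 1 (On the remaining gap).** We have $\alpha_-=\alpha_*$ for $\sigma\le(k+1)/2$, and $\alpha_*-\alpha_-<1/(k+1)$ everywhere. The earlier bound was $k-\sigma$, whose gap to $\alpha_*$ approaches $1$ as $\sigma\to k$. The constants in Theorem 1 are not optimized, but our proof does need a large order and a weak signal.

**Remark 2 (On the proofs).** In the ranges newly covered here, an algorithm can learn polynomially many bits about the signal. We show that these bits do not help it choose better measurements, by tracking a moment matrix of the posterior. In the hard phase, we must also exclude a sudden concentration of the posterior, like the one exhaustive search produces. This is the role of Lemma 6.

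### 3.3 Matching Algorithms

**Algorithm 1 (Truncated unfolding).** Rotate each mode at random. Unfold as evenly as possible, and keep at most about $s$ rows and $s$ columns. Run power iteration with a fresh batch for each multiplication.

**Algorithm 2 (Subtensor search).** Rotate each mode at random. Store the average of a subtensor of side about $s^{1/k}$, and compute its best rank-one approximation. Recover each full factor by contracting a fresh batch with the other estimated factors.

**Theorem 3 (Achievability).** Let $k\ge3$, $\kappa\ge0$ and $\alpha>\alpha_*(\sigma)$. One of these algorithms succeeds in a single pass.

## 4 Application to the Computational Threshold

For fixed $\kappa$, let $\sigma_*(\alpha)$ be the infimum of the memory exponents at which some algorithm succeeds. Inverting the formulas in Theorems 1–3 gives the following.

**Proposition 1 (Memory near the threshold).**

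1. For $k=3$ and $3/2<\alpha<2$, we have $\sigma_*(\alpha)=5-2\alpha$. For $\alpha\le3/2$, every algorithm with $\sigma<2$ fails.
2. For even $k$, $\sigma_*(\alpha)\to k/2$ as $\alpha\downarrow k/2$, whereas $\sigma_*(\alpha)>(k+1)/2$ for $\alpha<k/2$.
3. For $k\ge400$, $\kappa\ge4k$ and $1<\alpha<k/2$, we have $\sigma_*(\alpha)=k(k-\alpha)/(k-1)$.

Thus, at order three, a method using $d^{3/2+o(1)}$ effective reads needs as much memory as a $d\times d$ matrix, although the signal has only $3d$ parameters.

## 5 Conclusion & Perspectives

We determined the trade-off between memory and sample reads above the threshold $d^{k/2}$ for every order, and below it for large orders and weak samples. The conjectured computational threshold appears as a discontinuity of the memory requirement, in a model that allows unlimited computation. We expect Theorem 1 to hold for all $k\ge3$ and $\lambda\asymp1$, but have not proved this. Our bounds depend on $N$ and $T$ only through their product, and separating their roles also remains open.

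## References

- Anantharam, V., Gohari, A., Kamath, S., and Nair, C. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- de la Peña, V., Klass, M., and Lai, T. L. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 2004.
- Ding, S., Lin, W., and Fang, C. Mild over-parameterization benefits asymmetric tensor PCA. arXiv:2604.10208, 2026.
- Dudeja, R. and Hsu, D. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.
- Erdős, L., Knowles, A., and Yau, H.-T. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, 2013.
- Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
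- Girish, U., Sinha, M., Tal, A., and Wu, K. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.
- Kacham, P. and Woodruff, D. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- Marton, K. A measure concentration inequality for contracting Markov chains. *GAFA*, 1996.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Raz, R. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.
- Richard, E. and Montanari, A. A statistical model for tensor PCA. *NeurIPS*, 2014.
- Tomioka, R. and Suzuki, T. Spectral norm of random tensors. arXiv:1407.1870, 2014.
- Zheng, Q. and Tomioka, R. Interpolating convex and non-convex tensor decompositions via the subspace norm. *NeurIPS*, 2015.

## Appendix A: Technical Proofs

For the lower bounds, fix the algorithm's seed. After enlarging the exponents within the stated range, assume $\alpha>0$, $NT\lambda^2\le n:=d^\alpha$ and $s=\lceil d^\sigma\rceil$. Put

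$$\rho=n/d^k,\qquad K=\exp((\log d)^{2/3})=d^{o(1)}.$$

Let $P_0$ be the pure-noise law, with expectation $\mathbb E_0$. Let $P_u$ be the law with signal $\theta(u)$, and let $P$ be the joint law with $u$ uniform.

### A.1 The Augmented Transcript

For a law $\nu$ with bounded density relative to $\gamma$, set

$$\Psi(\nu)=\tfrac23D(\nu\|\gamma)-D(\nu*\gamma\|\gamma*\gamma)\ge\tfrac16D(\nu\|\gamma).$$

A *message* is a finite-valued randomized function $U$ of $X\sim\nu$. Write $\nu_U$ for the conditional law of $X$. With $Z\sim\gamma$ independent, the chain rule gives

$$\mathbb E\Psi(\nu_U)-\Psi(\nu)=\tfrac23I(U;X)-I(U;X+Z).$$

Define $\operatorname{def}(\nu)=\Psi(\nu)-\inf_U\mathbb E\Psi(\nu_U)$. Then $\operatorname{def}(\gamma)=0$, and every message satisfies

$$I(U;X+Z)\le\tfrac23I(U;X)+\operatorname{def}(\nu).\tag{2}$$

Suppose step $t\le NT$ reads $X_i$. Record the new state, and let $\nu$ be the $P_0$-conditional law of $X_i$ given the record. Then record a further message $U$ for which $\mathbb E\Psi(\nu_U)$ is at most $\Psi(\nu)$ and within $e^{-d}$ of the infimum. The same kernel generates $U$ under every signal.

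Let $M_t$ be the pair recorded at step $t$, and let $\mathcal F_t$ be generated by $M_1,\dots,M_t$. Let $\nu_{i,t}$ be the $P_0$-conditional law of $X_i$ given $\mathcal F_t$. Let $\iota_t$ be the mutual information of $M_t$ and $X_i$ under $P_0(\cdot\mid\mathcal F_{t-1})$.

The probability of a transcript given the data factorizes over samples. Its likelihood ratio for any signal tensor $\xi$ is therefore

$$L_t(\xi)=\prod_ig_{i,t}(\xi),\qquad g_{i,t}(\xi)=\int\ell_\xi\,d\nu_{i,t},\qquad \ell_\xi(X)=e^{\lambda\langle\xi,X\rangle-\lambda^2|\xi|^2/2}.$$

We view these as functions of $u$ by taking $\xi=\theta(u)$.

Let $P_u^i$ be the hybrid law in which $X_i\sim\gamma$ and the other samples carry the signal. Its transcript density is $L_t/g_{i,t}$, and the conditional law of $X_i$ is still $\nu_{i,t}$. Under $P^i_u$,

$$\mathbb E\operatorname{def}(\nu_{i,t})\le e^{-d},\qquad \mathbb ED(\nu_{i,NT}\|\gamma)=\mathbb E\sum_{t\text{ reads }i}\iota_t\le4sT.\tag{3}$$

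The first bound holds because two successive messages form one message. The second holds because each read increases $\mathbb E\Psi$ by at most $2s/3$.

**Alive signals.** Fix $H=d^h$ with $0<h<1$. Call $u$ *alive* as long as the following conditions have held at every time $t$ so far:

- **(A1)** $K^{-1}\le g_{i,t}(u)\le K$ for all $i$.
- **(A2)** $\sum_{t'\le t+1}\iota_{t'}+\sum_iD(\nu_{i,t}\|\gamma)\le K^2NTs$, where $\iota_{NT+1}=0$.
- **(A3)** $L_t(u)\le e^H$.

Sections A.1–A.3 remain valid if further adapted conditions are added. Let $\bar L_t=L_t\mathbf 1\{\text{alive at }t\}$.

Condition (A1) fails with negligible $P$-probability. Indeed, change measure to $P_u^i$ and apply Jensen's inequality with $q=(\log d)^{1/2}$:

$$P_u(g_{i,t}\notin[K^{-1},K])\le K^{-q}\,\mathbb E_\gamma[\ell^{1+q}+\ell^{1-q}]\le K^{-q}e^{O(q^2)}.$$

At the first failure of (A2), if (A1) holds, the density of $P_u$ relative to $P_u^i$ is at most $K$. Also, $D(\nu_{i,t}\|\gamma)$ is a $P_u^i$-submartingale. By (3) and Markov's inequality, this event has probability at most $8/K$.

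Finally, for fixed $\eta>0$, Hoeffding's inequality gives

$$P(\text{alive at the end},\ |\langle\hat v_j,v_j\rangle|>\eta)\le2e^{H-d\eta^2/2}\to0.$$

To prove failure, it therefore suffices to show that $u$ stays alive with probability tending to one.

### A.2 The Effect of One Read

Let $r_t=L_t/L_{t-1}$. Set $b_t=\lambda^2(1+\iota_t/s)$ if (A2) has held through time $t-1$, and $b_t=0$ otherwise. Then $\sum_tb_t\lesssim n$. For a linear map $\mathcal A$ from functions on $\Omega$ to a Euclidean space, define

$$[\mathcal A]=\sup_{m:\Omega\to[-1,1]}\big\|\xi\mapsto\mathcal A(m\langle\theta,\xi\rangle)\big\|_{(s)}.$$

**Lemma 1 (One read).** On the set alive at $t-1$, we can write $r_t-1=h_t+\mathrm{err}_t$ so that, for every $\mathcal F_{t-1}$-measurable $\mathcal A$,

$$\mathbb E_0[|\mathcal Ah_t|^2\mid\mathcal F_{t-1}]\lesssim b_t[\mathcal A]^2.$$

Moreover, $\mathbb E_0\mathbb E_u\bar L_{t-1}\big(\mathrm{err}_t^2+(r_t-K^2)_+^2\big)$ is negligible.

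*Proof.* Condition on $\mathcal F_{t-1}$. Write $\nu=\nu_{i,t-1}$, $g=g_{i,t-1}$, $M=M_t$ and $Y_0=X_i$.

Given $Y_{j-1}$, add a fresh Gaussian to it. Then draw $(Y_j,Z_j)$ from $\nu\otimes\gamma$ conditioned on having that sum. Each pair has law $\nu\otimes\gamma$. By (2) and data processing, for $J=\lceil\log^2d\rceil$,

$$I(M;Y_J)\le(2/3)^J\iota_t+3\operatorname{def}(\nu).\tag{4}$$

Since $\ell(y)\ell(z)$ depends only on $y+z$, we have $\mathbb E[\ell(Y_{j-1})\mid M]=\mathbb E[\ell(Y_j)\ell(Z_j)\mid M]$. Telescoping gives

$$g\,(r_t-1)=\sum_{j=1}^J\mathbb E[\ell(Y_j)(\ell(Z_j)-1)\mid M]+\mathbb E[\ell(Y_J)\mid M]-\mathbb E\ell(Y_J).\tag{5}$$

Using an independent bridge, realize $Z_j$ as the endpoint of a Brownian motion $B$ on $[0,1]$. Let $\mathcal E_j$ be the terminal value of the exponential martingale of $\lambda\langle\theta,B\rangle$, stopped on reaching $K$. On the alive set, define

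$$h_t=g^{-1}\sum_j\mathbb E[\ell(Y_j)\mathbf 1\{\ell(Y_j)\le K\}(\mathcal E_j-1)\mid M],$$

and put $h_t=0$ elsewhere.

By Itô's formula, each summand of $\mathcal Ah_t$ equals $\lambda K^3\,\mathbb E[\int C\,dB\mid M]$. Here $C$ is an adapted matrix with $\|C\|_{(s)}\le[\mathcal A]$. Clip its singular values at $[\mathcal A]/\sqrt s$. This gives $C=C'+C''$ with $\|C'\|\le[\mathcal A]/\sqrt s$ and $\|C''\|_F\le[\mathcal A]$.

The integral of $C''$ has second moment at most $[\mathcal A]^2$. The integral of $C'$ is sub-Gaussian with variance proxy $[\mathcal A]^2/s$. Since $I(M;Y_j,B)\le\iota_t$, its conditional mean has second moment at most $2\iota_t[\mathcal A]^2/s$. Summing over $j$ proves the first claim.

For the errors, use $\bar L_{t-1}\le KL_{t-1}/g$ to pass to $P_u^i$, at the cost of a power of $K$. Under that law, $(Y_j,Z_j)\sim\gamma\otimes\gamma$. The truncations thus occur with negligible probability, and all fourth moments are bounded, so their $L^2$ cost is negligible.

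The last difference in (5) is negligible in $L^2$ by truncating $\ell$ at $K$ and using Pinsker's inequality, (4) and (3). Finally, $r_t>K^2$ forces $g_{i,t}>K$, which the moments of $\ell$ control as for (A1). ∎

### A.3 The Moment Matrix

**Lemma 2 (Trace inequality).** Suppose $G\succeq0$ and $-CG\preceq\Delta\preceq CG$ with $C\ge1$. For every integer $p\ge2$,

$$\operatorname{Tr}(G+\Delta)^p\le\operatorname{Tr}G^p+p\operatorname{Tr}G^{p-1}\Delta+p(2C)^p\operatorname{Tr}G^{p-2}\Delta^2.$$

*Proof.* Diagonalize $G$, with increasing eigenvalues $\mu_a$ and eigenvectors $e_a$. Take a word with $m\ge2$ factors $\Delta$, and expand its trace as a sum over $m$ indices. Group the terms by their largest index $a$ and its first position.

The compression of $\Delta$ to indices at most $a$ has norm at most $C\mu_a$. Each group is therefore bounded by $C^{m-2}\mu_a^{p-2}|\Delta e_a|^2$. Sum over $a$, positions and words. ∎

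**Lemma 3 (Information bound).** Let $W=d^w$ satisfy $H\le W^2$. Suppose that, for some $\varepsilon>0$,

$$\rho s\le Hd^{-\varepsilon},\qquad \rho\min(s,d^c)W^{k-2c}\le d^{-\varepsilon}\quad(0\le c\le k).\tag{6}$$

Suppose also that for some $w'<w$, every fixed $j$, and all $f$ of degree at most $j$,

$$\mathbb E_u\bar L_tf^2\lesssim(1+\mathbb E_u\bar L_t)\,d^{w'j}\,\mathbb E_uf^2.\tag{7}$$

Then the $P$-probability that (A3) fails at the time of death tends to zero.

*Proof.* Let $\mathcal S$ consist of the sets whose intersections with the $k$ modes all have the same parity. For a large constant $D_0\ge2k$, define

$$\omega_j=\max(1,HW^{j-k}),\qquad z=(\omega_{|S|}^{-1/2}\chi_S)_{S\in\mathcal S,\,|S|\le D_0},\qquad G_t=\mathbb E_u\bar L_tzz^\top.$$

Then $G_0\preceq I$ and $\mathbb E_u\bar L_t\le\|G_t\|$. Let $\vartheta$ be the first time that $\|G_t\|>\Lambda:=d^{\varepsilon/4}$. For $t<\vartheta$, every function $\phi$, and $j\le D_0+k$,

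$$\sum_{S\in\mathcal S,\,|S|=j}\widehat{\bar L_t\phi}(S)^2\lesssim\Lambda\omega_j\,\mathbb E_u\bar L_t\phi^2.\tag{8}$$

For $j\le D_0$, this is Cauchy–Schwarz. For larger $j$, it follows from (7), once $D_0$ is large enough that $d^{w'j}\le\omega_j$.

**Step 1: one direction.** Let $t\le\vartheta$, and let $e$ be a unit eigenvector of $G_{t-1}$ with eigenvalue $\mu$. Put $f=\langle e,z\rangle$ and $\mathcal A\phi=\mathbb E_u\bar L_{t-1}f\phi z$. We claim that

$$[\mathcal A]^2\lesssim d^{-\varepsilon}\Lambda\mu/n.\tag{9}$$

Fix a multiplier $m$ and put $F=\bar L_{t-1}fm$. The matrix to be bounded has entries

$$d^{-k/2}\omega_{|S|}^{-1/2}\hat F(S\triangle R),$$

where $R$ ranges over sets with one element in each mode. Split it into boundedly many pieces according to $j=|S|$ and $c=|S\cap R|$. On such a piece, $S'=S\triangle R$ lies in $\mathcal S$ and has size $j'=j+k-2c$. Put

$$V=d^{-k}\Lambda\mu\,\omega_{j'}/\omega_j.$$

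Each $S'$ arises from $O(d^c)$ pairs $(S,R)$. By (8), the squared Frobenius norm of the piece is $\lesssim d^cV$.

For the operator norm, write $S=U\sqcup C$ and $R=C\sqcup A$, so that $S'=U\sqcup A$. A set of bounded size has boundedly many splittings. By Cauchy–Schwarz,

$$\sum_S\Big(\sum_R\xi_R\hat F(S\triangle R)\Big)^2\le O(1)\Big(\sum_{C,A}\xi_{C\cup A}^2\Big)\Big(\sum_{U,A}\hat F(U\cup A)^2\Big),$$

with the last sum restricted to $U\cup A\in\mathcal S$ of size $j'$. So the squared operator norm is $\lesssim V$. The squared $(s)$-norm is thus $\lesssim\min(s,d^c)V$.

If $\omega_{j'}=HW^{j'-k}$, then $\omega_{j'}/\omega_j\le W^{k-2c}$. Otherwise $\omega_{j'}=1$ and $j'<k$. In that case $S'$ is even in every mode, so $S$ is odd in every mode. This gives $j\ge k$ and $\omega_j\ge H$. In both cases, (6) yields (9).

**Step 2: $G_t$ stays small.** Let

$$\Delta=\mathbb E_u\bar L_{t-1}(\min(r_t,K^2)-1)zz^\top.$$

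Then $G_t\preceq G_{t-1}+\Delta$ and $-G_{t-1}\preceq\Delta\preceq K^2G_{t-1}$. Also, $\mathbb E_0[\Delta\mid\mathcal F_{t-1}]\preceq0$.

Bound $|\Delta e|^2$ for each eigenvector by Lemma 1 and (9), and apply Lemma 2. For fixed $p$ and $\Phi_t=\dim z+\operatorname{Tr}G_t^p$, we obtain on $\{t\le\vartheta\}$

$$\mathbb E_0[\Phi_t\mid\mathcal F_{t-1}]\le\big(1+d^{-3\varepsilon/4+o(1)}b_t/n\big)\Phi_{t-1}+\text{(a term of negligible mean)}.$$

The product of these factors is bounded, so $\mathbb E_0\Phi_{\vartheta\wedge NT}=O(\dim z)$. For large $p$,

$$P(\vartheta\le NT,\ \text{alive at }\vartheta)\le\mathbb E_0[\|G_\vartheta\|;\vartheta\le NT]=O(\Lambda^{1-p}\dim z)\to0.$$

**Step 3: the information gained.** Let $t\le\vartheta$, and let $\Pi$ be a projection of rank at most $s$. Expand $\mathbb E_u\bar L_{t-1}|\Pi\theta|^2$ according to the set of modes on which the two indices of $\Pi$ differ.

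A set of $a$ modes pairs Fourier coefficients of degree $2a$ in $\mathcal S$ with entries of the partial trace of $\Pi$ over the other modes. Each coefficient occurs at most $2^a$ times. The partial trace is positive semidefinite, with trace at most $s$ and norm at most $\min(s,d^{k-a})$. By (8) and (6),

$$n\,\mathbb E_u\bar L_{t-1}|\Pi\theta|^2\lesssim\Lambda\max_a\sqrt{\rho s\cdot\rho\min(s,d^{k-a})\,\omega_{2a}}\le\Lambda Hd^{-\varepsilon}.$$

This bounds $n[\mathcal A]^2$ for the map $\mathcal A\phi=\bar L_{t-1}^{1/2}\phi\in L^2(\Omega)$.

Stop $\log L_t(u)$ at death or at $\vartheta$. By $r\log r\le r(r-1)$ and Lemma 1, its $P$-mean is at most

$$\sum_t\mathbb E_0\mathbf 1\{t\le\vartheta\}\,\mathbb E_u\bar L_{t-1}(r_t-1)^2\lesssim Hd^{-3\varepsilon/4}.$$

Its negative part has mean at most $1$, because $1/L_t$ is a $P$-martingale. Markov's inequality and Step 2 complete the proof. ∎

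### A.4 Proof of Theorem 2

Since $\bar L_t\le e^H$, the Hölder and Bonami inequalities give

$$\mathbb E_u\bar L_tf^2\le e(1+\mathbb E_u\bar L_t)\|f\|_{2H}^2\le e(1+\mathbb E_u\bar L_t)(2H)^j\mathbb E_uf^2.$$

Thus (7) holds whenever $h<w$. Taking $h$ just below $w$, it suffices to find $w\in(0,1)$ such that

$$\alpha+\sigma-k<w,\qquad \alpha-k+\min(\sigma,c)+(k-2c)w<0\quad(0\le c\le k).$$

The condition $\alpha<\alpha_-(\sigma)$ leaves three cases.

- **$\alpha+\sigma<k$.** Take $w$ small.
- **$\alpha<k/2$.** Take $w$ just below $1-\alpha/k$, so $w>1/2$. The first inequality follows from $\alpha<k-k\sigma/(k+1)$. The second expression is at most $\alpha-k+kw<0$.
- **$k$ odd, $\alpha\ge k/2$ and $\lfloor k/2\rfloor<\sigma<\lceil k/2\rceil$.** Take $w$ just below $\lceil k/2\rceil-\alpha\le1/2$. The first inequality follows from $\alpha<\alpha_{\rm sp}(\sigma)$, and it implies the second for $c\ge\lceil k/2\rceil$. For smaller $c$, the second expression is at most $\alpha-\lceil k/2\rceil+w<0$.

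Lemma 3 and Section A.1 complete the proof. ∎

### A.5 Proof of Theorem 1

By Theorem 2, we may assume $\sigma>(k+1)/2$. Then $\alpha<k/2$, and we may enlarge $\alpha$ so that $\alpha>1$. Since $\alpha<\alpha_*(\sigma)$, we can choose $h$ with

$$\max(\alpha+\sigma-k,\ 1/2)<h<\frac{k-\alpha}{k-1}.$$

Then $d\le H^2$, and $\delta:=\rho H^{k-1}$ is a negative power of $d$. Condition (6) holds with $W=\max(\sqrt d,H^{4/5})$.

It remains to enforce (7) with $w'=3h/4$. We add two conditions to the definition of alive, and show that they rarely fail. Put $\tau=H^{-3/4}$ and $p=d^{49}$.

#### A.5.1 Linearization

Let $m_i$ be the mean of $\nu_{i,t}$, and put

$$Q=\lambda^2d^{-k}\sum_im_im_i^\top,\qquad \Xi(u,u')=\langle x,Qx'\rangle.$$

Outside a $P_0$-event of probability $O(e^{-d})$, for all $t$ and $i$,

$$\Big\|\sum_i\int(XX^\top-I)\,d\nu_{i,t}\Big\|\le d^{k+2}\sqrt N,\qquad \int e^{|X|}d\nu_{i,t}\le e^{d^k}.\tag{10}$$

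Both bounds follow from Doob's inequality. For the first, each entry of $\sum_i(X_iX_i^\top-I)$ has $L^d$ norm $O(d\sqrt N)$.

On (10), expand $\log g_{i,t}(\xi)$ to second order. The remainder is $O((\lambda|\xi|d^k)^3)$. Since $\lambda=O(d^{-4k})$, $N\lambda^2\le d^{k/2}$ and $k\ge400$, we obtain for $|\xi|\le2p$

$$\log L_t(\xi)=\lambda\sum_i\langle\xi,m_i\rangle-\tfrac12d^k\langle\xi,Q\xi\rangle+O(d^{-50}).\tag{11}$$

Also, (10), (A2) and $|m_i|^2\le2D(\nu_{i,t}\|\gamma)$ give

$$\|Q\|\le2\rho,\qquad \operatorname{Tr}Q\le2K^2\rho s\le H.\tag{12}$$

#### A.5.2 Test Functions and the Added Conditions

Define a law $\beta$ on triples $(y,u,u')\in\Omega^3$. The variable $y$ is uniform. Given $y$, all signs of $u$ and $u'$ are independent, with means $\sqrt\tau\,y$. The density of $(u,u')$ is

$$\psi(u,u')=\sum_S\tau^{|S|}\chi_S(u)\chi_S(u').$$

Let $J=\{1,\dots,24\}$ and $u_J=u_1\otimes\cdots\otimes u_{24}$. For a small constant $c>0$, use the *single tests*

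$$\varphi(u)=c|\langle\xi,u_i\rangle|\quad\text{and}\quad\varphi(u)=c|\langle\xi,u_J\rangle|^{1/12},$$

and the *pair tests*

$$\varphi_\Pi(u,u')=\Big(c\big(|\langle u_J,\Pi u'_J\rangle|/|\Pi u_J'|\big)^{1/12}-\sqrt H\Big)_+,$$

with $0/0=0$. Here $\xi$ ranges over $d^{-10k}$-nets of the unit spheres. The matrix $\Pi$ ranges over such nets of the orthogonal projections of each rank. There are at most $e^p$ tests.

Every test satisfies $\mathbb E_\beta e^\varphi=O(1)$. For single tests, this follows from Bonami's inequality. For pair tests, condition on $u'$ and expand $u_i=\tau u_i'+(u_i-\tau u_i')$. Iterating Khintchine's inequality gives

$$\|\langle u_J,\Pi u_J'\rangle\|_q\le O(1)\,|\Pi u_J'|\,(\tau^2d+q)^{12},$$

and $\tau^2d\le\sqrt H$.

For each test, take $p$ independent copies of its arguments under $\beta$. Average the quantity

$$\exp\Big(\sum_{a\le p}\varphi^{(a)}\Big)\,L_t(\text{sum of all their tensors }\theta)$$

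over these copies. The result is a nonnegative $P_0$-martingale with mean $e^{O(p)}$. Hence, for a constant $C_0$, all these martingales stay below $e^{C_0p}$, except with $P_0$-probability $e^{-p}$.

The added conditions are as follows.

- **(A4)** These martingale bounds hold, (10) holds, and $\langle x,Qx\rangle\le13H$.
- **(A5)** $\mathbb E_{u'}\psi(u,u')L_t^\circ(u')\le K$.

Here $L_t^\circ$ is $L_t$ restricted to the signals that are alive at $t-1$ and satisfy (A1)–(A4) at $t$, with $L_0^\circ=1$.

The first two parts of (A4) fail while (A3) holds with $P$-probability $O(e^{H-d})$. For the third, (11) gives

$$\langle x,Qx\rangle/8=\log\frac{L_t(\theta/2)}{L_t(\theta)}+\frac12\log L_t(\theta)+o(1).$$

The ratio is a $P_u$-martingale, so it stays below $e^H$ with probability at least $1-e^{-H}$. Thus (A4) rarely fails while (A3) holds.

On the support of $L_t^\circ$, we have $L_t^\circ\le K^2\bar L_{t-1}$, and hence $\mathbb E_{u'}\psi L_t^\circ\le K^3$. The Schur test gives

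$$\sum_S\tau^{|S|}\widehat{L_t^\circ f}(S)^2\le K^3\,\mathbb E_uL_t^\circ f^2.$$

By Parseval's identity and Cauchy–Schwarz, for $f$ of degree at most $j$,

$$\mathbb E_uL_t^\circ f^2\le K^3\tau^{-j}\,\mathbb E_uf^2.\tag{13}$$

This proves (7). Only deaths caused by (A5) remain to be bounded.

#### A.5.3 Two Consequences of the Conditions

Fix a time and a transcript with $L^\circ=L_t^\circ\ne0$. Define the measure

$$d\pi=L^\circ(u)L^\circ(u')\,d\beta.$$

Its mass is at most $K^6$, and its marginal densities in $u$ and $u'$ are at most $K^3L^\circ$.

Write $A\prec B$ if $\pi(|A|>d^\eta B)$ is negligible for every fixed $\eta>0$, uniformly in the time, transcript and parameters. Our variables are polynomially bounded. For deterministic $B$, it is therefore equivalent that every fixed $L^q(\pi)$ norm of $A$ is $\lesssim B$. Call an event *substantial* if its mass is at least $d^{-C}$ for a fixed $C$.

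**Lemma 4 (Tests).** Uniformly over unit $\xi$, we have $\langle\xi,u_i\rangle\prec1$ and $\langle\xi,u_J\rangle\prec1$. If $\Xi\prec F$ with $F\ge1$, then every $\Pi$ in the nets satisfies

$$\langle u_J,\Pi u_J'\rangle\prec\sqrt{\operatorname{rank}\Pi}\,(F+\sqrt H)^{12}.\tag{14}$$

*Proof.* Let $\mu$ be a probability law with density at most $d^CL^\circ$. Apply (13) to $\langle\xi,x\rangle^q$ with $q$ a large constant. This gives $|\mathbb E_\mu x|^2\le d^{1/4}\tau^{-k}$. Since $k\ge400$ and $H\ge\sqrt d$,

$$p\rho|\mathbb E_\mu x|^2\le d^{49.25}\,\delta H^{1-k/4}\le1.\tag{15}$$

Let $\pi'$ be $\pi$ conditioned on a substantial event. Apply the variational inequality to the martingale bounds in (A4), using $p$ independent copies from $\pi'$.

By (11), the log-likelihood of a sum equals the sum of the log-likelihoods minus all pairwise terms $\Xi$, up to $o(1)$. The individual log-likelihoods cancel the relative entropy up to $O(p\log d)$. By (12) and (15), the terms between different copies total $O(p)$. Dividing by $p$ gives

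$$\mathbb E_{\pi'}\varphi=O(\log d)\ \text{ for single tests},\qquad \mathbb E_{\pi'}\varphi_\Pi\le\mathbb E_{\pi'}\Xi+O(\log d).$$

Applied to upper level sets of the tests, these bounds show that $\varphi\prec1$ and $\varphi_\Pi\prec F$. The first assertion follows by approximation from the nets. It implies $|\Pi u_J'|^2\prec\operatorname{rank}\Pi$, which gives (14). ∎

**Lemma 5 (Drift decomposition).** Let two laws on a finite sequence of signs have density ratio at most $e^B$. Let $a_l$ be the difference of their conditional means of the $l$-th sign given the earlier ones. Under the first law, $\mathbb E e^{|a|^2/8}\le e^{B/2}$.

*Proof.* The conditional Hellinger affinity at coordinate $l$ is at most $e^{-a_l^2/8}$. If $f$ is the density ratio, iteration gives $\mathbb E[f^{-1/2}e^{|a|^2/8}]\le1$. ∎

After subtracting the second law's conditional means, the sequence is therefore $a+\zeta$. Here $\zeta$ consists of martingale differences bounded by $2$.

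#### A.5.4 The Cross Term Is Small

**Lemma 6 (Self-improving bound).** If $1\le F\le H$ and $\Xi\prec F$, then $\Xi\prec\delta^{1/4}F$.

*Proof.* Put $z=H/F$. Suppose that $\{|\Xi|>d^\eta\delta^{1/4}F\}$ is substantial along a subsequence, for some $\eta>0$. Let $\pi'$ be $\pi$ conditioned on this event. We split $\Xi$ into boundedly many terms, each $\lesssim\delta^{1/4}F$ with $\pi'$-probability tending to one. This is a contradiction.

**Step 1: drifts and martingales.** The density of $\pi'$ relative to $\beta$ is at most $e^{3H}$. Apply Lemma 5, revealing $u'$, then $y$, then $u$, one mode at a time. With $\tilde u_i=u_i-\sqrt\tau y_i$, we obtain

$$y_i=\sqrt\tau u_i'+a_i^y+\zeta_i^y,\qquad \tilde u_i=a_i^u+\zeta_i^u.$$

The drifts have squared norm at most $20H$, except with probability $e^{-H}$. On that event, the non-martingale part of $\sqrt\tau y_i$ has squared norm $O(\tau^2d+\tau H)=O(\sqrt H)$. In particular,

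$$u_i=a_i+\zeta_i,\qquad \zeta_i=\sqrt\tau\zeta_i^y+\zeta_i^u,\qquad |a_i|^2=O(H).$$

We use the following *contraction estimate*. Contracting a $u'$-measurable tensor with martingale vectors from distinct modes increases its mean squared norm by at most a constant factor. This follows from orthogonality of martingale differences, integrating the last-revealed block first. The remaining factors are handled by Cauchy–Schwarz. We apply it to projections of $Qx'$, whose norms are $O(\sqrt{\rho H})$ by (12) and (A4).

**Step 2: choosing a projection.** For $A\subset[k]$, let $x_A$ be the tensor with factors $\zeta_i$ on $A$ and $a_i$ elsewhere. Then $x=\sum_Ax_A$. Let $w_A$ be the part of $x_A$ on the modes in $J$.

Take the top $p_0=\lceil H^{24}z^8\rceil$ eigenvectors of each $\mathbb E_{\pi'}w_Aw_A^\top$, or all of them if there are fewer. Let $\Pi$ project onto their joint span, so $\operatorname{rank}\Pi=O(p_0)$. Replace $\Pi$ by a net point of the same rank. This changes each term below by at most $d^{-k}$. We let $\Pi$ act as the identity on the other modes.

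**Step 3: the terms $\langle(I-\Pi)x_A,Qx'\rangle$.** The contraction estimate bounds such a term by

$$\sqrt{\rho H}\,H^{(k-|A|)/2}=\sqrt\delta\,H^{1-|A|/2}.$$

This suffices if $H^{|A|}\ge z^2$. Otherwise $(d/H)^{|A|}\le H^{|A|}<z^2$.

In that case, the second-moment matrix of $(I-\Pi)w_A$ has Frobenius norm at most

$$\mathbb E_{\pi'}|w_A|^2/\sqrt{p_0}\lesssim H^{12}z^{-4}(d/H)^{|A\cap J|}.$$

By Lemma 4 and Azuma's inequality, every fixed unit linear form in $a_i$ or $\zeta_i$ is $\prec1$ under $\pi'$. For two independent draws from $\pi'$, the inner product of their $a_i$ is therefore $\prec\sqrt H$. That of their $\zeta_i$ is $\prec\sqrt d$.

Put $v=(I-\Pi)x_A$, and let $v^*$ be an independent copy. Since inner products factor across $J$ and the other modes,

$$\|\mathbb E_{\pi'}vv^\top\|_F=\big(\mathbb E\langle v,v^*\rangle^2\big)^{1/2}\lesssim H^{k/2}z^{-4}(d/H)^{|A|}\le H^{k/2}z^{-2}.$$

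By (12), $\|Q\|_F^2\le2\rho H$. Hence $\mathbb E_{\pi'}\langle v,Qv\rangle\lesssim\sqrt\delta H/z^2$. Together with $\langle x',Qx'\rangle\le13H$, this bounds the term by $\delta^{1/4}H/z=\delta^{1/4}F$.

**Step 4: the term $\langle\Pi x,Qx'\rangle$.** Write $\Pi x=\sum_{A\subset J^c}v_A$, where

$$v_A=\Pi u_J\otimes\bigotimes_{i\in A}\sqrt\tau y_i\otimes\bigotimes_{i\in J^c\setminus A}\tilde u_i.$$

The contraction estimate bounds $\langle v_A,Qx'\rangle$ by $\sqrt\delta H^{1-|A|/4}$. This suffices if $H^{|A|/4}\ge z$. Suppose now that $H^{|A|/4}<z$.

Under $\pi$, given $y$, the variables $u$ and $u'$ are independent and identically distributed. The values of $y$ with $\mathbb E_\beta[L^\circ(u)\mid y]<e^{-H}$ have total $\pi$-mass at most $e^{-2H}$. For the other values, the conditional density of $u$ relative to $\beta$ is at most $e^{2H}$. Lemma 5 and Azuma's inequality then give

$$\langle\tilde u_i,\tilde u_i'\rangle\prec H+\sqrt d\le2H.$$

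Let $v_A'$ be $v_A$ built from $(y,u')$. We have $\tau d\le H^{5/4}$ and $F+\sqrt H\le2H/\sqrt z$. By (14),

$$\langle v_A,v_A'\rangle\prec H^{12}z^4\cdot H^{12}z^{-6}\cdot H^{k-24}z=H^{k-1}F.$$

For even $q$, conditional independence expresses the moments below as inner products of conditional means of $q$-th tensor powers. Cauchy–Schwarz and $Q^{\otimes q}\preceq(2\rho)^qI$ give

$$\Big(\int\langle v_A,Qx'\rangle^qd\pi\Big)^2\le\int\langle v_A,Qv_A'\rangle^qd\pi\int\Xi^qd\pi\le(2\rho)^q\int\langle v_A,v_A'\rangle^qd\pi\int\Xi^qd\pi.$$

The right side is $\lesssim(\delta F^2)^q$. Thus $\langle v_A,Qx'\rangle\prec\sqrt\delta F$ under $\pi$, and hence under $\pi'$. All terms are now bounded. ∎

#### A.5.5 Completing the Proof

Condition (A4) gives $|\Xi|\le13H$. Applying Lemma 6 a bounded number of times gives $\Xi\prec\delta^{1/4}$. So $\pi(|\Xi|>1)$ is negligible, uniformly over times and transcripts.

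Split the average in (A5) according to whether $|\Xi|\le1$. By (11), the part with $|\Xi|\le1$ is at most

$$e^2\,\mathbb E_{u'}\psi(u,u')\frac{L_t(\theta+\theta')}{L_t(\theta)}.$$

This is $e^2$ times a nonnegative $P_u$-martingale of mean one. The probability that it ever exceeds $K/2$ is at most $2e^2/K$.

By Markov's inequality, the other part exceeds $K/2$ on the support of some $L_t^\circ$ with $P$-probability at most

$$\frac2K\sum_t\mathbb E_0\,\pi(|\Xi|>1),$$

which is negligible. Thus (A5) rarely fails. Lemma 3 and Section A.1 prove Theorem 1. ∎

### A.6 Proof of Theorem 3

The statements below hold with probability tending to one. After independent Haar rotations, a prescribed set of $r$ coordinates of any factor has squared norm at least $d^{-o(1)}r/d$.

Split the stream into boundedly many batches. A normalized batch sum is $\sqrt{n'}\,v_1\otimes\cdots\otimes v_k$ plus standard noise, with $n'=d^{\alpha+o(1)}$. We can accumulate $q$ linear forms of it in $O(q\log d)$ bits, with arbitrarily small inverse-polynomial rounding error. Choose $\sigma'\in(1,\sigma)$ with $\alpha>\alpha_*(\sigma')$.

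**Algorithm 1.** Suppose $\alpha>\alpha_{\rm sp}(\sigma')$. To recover $v_j$, place mode $j$ among the $\lfloor k/2\rfloor$ row modes. Truncate the other modes to obtain

$$p\asymp d^{\min(\sigma',\lfloor k/2\rfloor)}\text{ rows},\qquad q\asymp d^{\min(\sigma',\lceil k/2\rceil)}\text{ columns}.$$

The batch matrix has mean $\sqrt\mu\,ab^\top$, with $a$ and $b$ unit vectors. For some $c>0$,

$$\mu\ge n'pq\,d^{-k-o(1)}\ge d^c\sqrt{pq}.$$

Suppose the iterate has squared alignment $t$ with $a$, and $\mu t\to\infty$. A multiplication by a fresh batch gives squared alignment $(1+o(1))\mu t/(\mu t+q)$ with $b$. The same formula holds in the other direction, with $p$ in place of $q$.

A random start has $t\ge d^{-o(1)}/p$, so the formula applies at each step. A round trip replaces $t$ by at least $(1-o(1))\min(1,d^{c/2}t)$. After boundedly many rounds, the alignment tends to one. Since $a$ is a rank-one tensor with factor $v_j$, the leading singular vector of the iterate's mode-$j$ unfolding recovers $v_j$. Repeat for each $j$.

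**Algorithm 2.** Otherwise $\alpha>k-\sigma'(k-1)/k$. Put $r=\lceil d^{\sigma'/k}\rceil$. The stored subtensor has squared signal norm at least

$$n'(r/d)^kd^{-o(1)}\ge rd^c$$

for some $c>0$. A standard Gaussian tensor of side $r$ has spectral norm $O(\sqrt r)$ with high probability (Tomioka & Suzuki, 2014). Its best rank-one approximation therefore has all alignments with the normalized restricted factors tending to one.

Contracting a fresh batch with $k-1$ of these estimates gives a multiple of $v_j$ plus standard noise in $\mathbb R^d$. The squared signal norm is at least $n'(r/d)^{k-1}d^{-o(1)}\ge d^{1+c/2}$. Normalizing this vector recovers $v_j$. ∎
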